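\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\one}{{\bf 1}}
\newcommand{\ii}{{\rm i}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}

\begin{document}

\title{Rank reversals near the fair PageRank damping factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov, Litvak and Pham choose the PageRank damping factor $c^*$ so that the core of the Web Graph receives a fair share of the mass. We determine how unstable the order of pages can be at this value. Consider graphs with at most $n$ pages and out-degrees at most $D$, where $12\le D\le n$, and put $\ell=\min\{1,\log D/\log(1/\delta)\}$ for $0<\delta\le1/2$. Within distance $\delta$ of a fixed rational value, such as $1/2$, $0.85$ or $1$, the largest possible number of order reversals of two pages is $\Theta(n\ell)$. Within distance $\delta$ of the graph's own fair damping factor it is $\Theta(n\sqrt\ell)$, for each of the three proposed fairness criteria, and no interval of this length is worse by more than a constant factor. Each estimate holds as soon as its right-hand side exceeds a constant. We also show that the bounds on the mass of the core, which were used to place $c^*$ near $1/2$, do not follow from their stated hypotheses. The mass can cross both bounds a number of times linear in $n$, which is the largest possible order.
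\end{abstract}

\section{Introduction}

A search engine uses PageRank to put pages in order, and this order is all that its users see. It is therefore natural to ask whether a rule for choosing the damping factor also determines the order, and how accurately the rule has to be applied for this purpose.

By a Web Graph we mean a finite unweighted directed graph without loops or multiple links. If it has $n$ pages and page $i$ has $d_i\ge1$ links, then row $i$ of the hyperlink matrix $P$ has the entry $1/d_i$ at each target of these links. The row of a dangling page has all entries $1/n$. For a damping factor $c\in(0,1)$, the PageRank vector is
\[
\pi(c)=\frac{1-c}{n}\one^T[I-cP]^{-1}.
\]

Avrachenkov, Litvak and Pham \cite{ALP} split the pages into the Extended Strongly Connected Component (ESCC) and the Pure OUT component, which contains the dead ends. Let $T$ be the irreducible substochastic block of $P$ on ESCC, $n_T$ its size, $\alpha$ the fraction of pages in ESCC, and $u_T$ the uniform distribution on ESCC. Let $\lambda_1<1$ be the Perron--Frobenius eigenvalue of $T$, and let $p_1=u_TT\one$. The PageRank mass of ESCC is
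\begin{equation}
\label{mass}
\|\pi_T(c)\|_1=\alpha(1-c)u_T[I-cT]^{-1}\one .
\end{equation}
The {\it fair damping factor} $c^*$ of \cite{ALP} solves $\|\pi_T(c)\|_1=\alpha vT\one$, where $v$ is the quasi-stationary distribution of $T$, or $u_T$, or the normalized PageRank on ESCC. As computed there, the three criteria amount to the equations
\begin{equation}
\label{criteria}
{\rm (A)}\ \ \|\pi_T(c)\|_1=\alpha\lambda_1,\qquad
{\rm (B)}\ \ \|\pi_T(c)\|_1=\alpha p_1,\qquad
{\rm (C)}\ \ \|\pi_T(c)\|_1=\alpha\frac{1-c}{c}.
\end{equation}
Each has exactly one solution in $(0,1)$, because the mass decreases from $\alpha$ to $0$, while $cu_T[I-cT]^{-1}\one$ increases from $0$ to a value above $1$. In \cite{ALP}, bounds on the mass are used to locate $c^*$, and the round value $1/2$ is recommended.

The dependence of PageRank on $c$ was analyzed by Boldi, Santini and Vigna \cite{BSV}, and changes of order were measured on real data in \cite{Son}. The closest earlier result is due to Bressan and Peserico \cite{BP}. They proved that in suitable graphs the top $k$ pages take all $k!$ orders while $c$ stays in an arbitrarily short interval. We consider a pair of pages, not necessarily at the top, and find how many reversals a graph of {\it given size and out-degree} can fit into an interval of {\it given length}. To our knowledge, no matching bounds of this kind were known. The answer depends on where the interval lies, and $c^*$ behaves differently from the number $1/2$ that approximates it.

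We say that pages $i$ and $j$ {\it reverse $r$ times} in an interval $J$ if there are points $c_1<\dots<c_{r+1}$ in $J\cap(0,1)$ at which $\pi_i-\pi_j$ is nonzero and alternates in sign. Let ${\cal W}(n,D)$ be the class of Web Graphs with at most $n$ pages and out-degrees at most $D$. Throughout the paper,
\begin{equation}
\label{range}
12\le D\le n,\qquad 0<\delta\le\frac12,\qquad
\ell=\min\left\{1,\frac{\log D}{\log(1/\delta)}\right\}.
\end{equation}
The letters $\kappa$ and $K$ denote positive constants, which may change from line to line. Like the constants in $O(\cdot)$, they depend only on the quantities declared fixed.

Our upper bounds use classical root separation \cite{Mahler}. The same tool gives the known bounds on the Blackwell threshold of decision processes and games \cite{GP,GGK,AGGK}, and our upper bound at $c=1$ is their analogue. The main work is in the examples, which borrow two ideas. A signed quantity is represented as a difference of two positive ones, as in 2-lifts of graphs \cite{BL} and in the simulation of linear recurrences by Markov chains \cite{AAOW}. Roots are made to cluster at an algebraic number very close to a rational one, as in the polynomials of Mignotte \cite{Mig} and of Bugeaud and Mignotte \cite{BM}. What we add is a way to produce such clusters with the optimal order of pages, and to place them exactly at the fair damping factor of the same graph.

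The results are arranged as follows. In Section~\ref{sec:graphs} we construct graphs in which the mass of ESCC and the order of two pages are controlled independently. In Section~\ref{sec:fixed} we prove the law $\Theta(n\ell)$ near a fixed rational value, including the singular limit $c\to1$. In Section~\ref{sec:mass} we show that both parts of \cite[Proposition~2]{ALP} are false as stated, and we find how often the mass can cross the claimed bounds. In Section~\ref{sec:fair} we prove our main result, the law $\Theta(n\sqrt\ell)$ near $c^*$. We deduce that, for criteria (B) and (C), it takes $\Theta(n^2\log D)$ digits of $c^*$ in the worst case to order the pages that are not tied at $c^*$. Section~\ref{sec:conclusions} discusses limitations and open questions.

\section{A family of Web Graphs}
\label{sec:graphs}

We first compute polynomials in an auxiliary variable $t$, and then turn the computation into links. Let $\Delta\ge2$ be an integer. A {\it circuit} is a finite acyclic directed graph, without multiple arcs, in which exactly one node $o$, the {\it input}, has no incoming arc. Its nodes are called {\it gates}. Each arc $x\to y$ has a sign $\sigma_{xy}=\pm1$. Each gate $x$ has an integer weight $d_x\in[1,\Delta]$, which is at least its out-degree. We define
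\begin{equation}
\label{gate}
\Phi_o(t)=1,\qquad \Phi_y(t)=t\sum_{x\to y}\frac{\sigma_{xy}}{d_x}\Phi_x(t)\quad(y\ne o).
\end{equation}
Note that $|\Phi_y|\le1$ on $[0,1]$. Indeed, $|\Phi_y|$ is at most the probability of visiting $y$ for a walk that starts at $o$, takes each arc out of $x$ with probability $1/d_x$, and otherwise stops.

A polynomial has {\it cost} at most $s$ if it equals $\Phi_y$ in a circuit with at most $s$ gates, where the {\it output} $y\ne o$ has no outgoing arc. We use three rules.
\begin{itemize}
\item[(R1)] For an integer $d\in[1,\Delta]$, the polynomial $t/d$ has cost 2. Also, $-f$ has the same cost as $f$: change the signs of the arcs into the output.
\item[(R2)] The cost of $fg$ is at most the sum of the costs of $f$ and $g$: identify the output of the first circuit with the input of the second, keeping the weight of the latter.
\item[(R3)] The cost of $t^2(f+g)/2$ is at most this sum plus 2: join a new input of weight 2 to both inputs, give both outputs weight 1, and join them to a new output.
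\end{itemize}
Here and below, new arcs have sign $+1$.

\begin{lemma}
\label{lm:fixed}
For any $\varphi_1,\dots,\varphi_j\in\Q[t]$ there is a monomial $\mu(t)$, with a positive rational coefficient, such that all $\mu\varphi_i$ have finite cost with $\Delta=2$.
\end{lemma}
{\bf Proof.} Call $\varphi\in\Z[t]$ good if $2^{-e}t^r\varphi$ has finite cost for some integers $e,r\ge0$. Multiplying by powers of $t/2$ and then of $t$, we can give finitely many good polynomials the same $e$ and $r$. Thus, by (R1) and (R3), sums and differences of good polynomials are good. Also $1$ is good, and $t\varphi$ is good whenever $\varphi$ is. So all of $\Z[t]$ is good. Now clear a common denominator of the $\varphi_i$ and take common $e$ and $r$. \qed

The next lemma turns one zero into many sign changes.

\begin{lemma}
\label{lm:rot}
Let $a$ and $b$ have cost at most $s$, and let $0<t'<t''\le1$. Suppose that $b>0$ on $[t',t'']$, that $a(t'')=0$, and that $|a(t')|\ge b(t')$. Then for every integer $k\ge16$ there is a polynomial $g$ of cost $O(ks)$, with $g(t'')\ne0$, whose signs alternate along an increasing sequence of at least $k/8+1$ points of $(t',t'')$. At these points,
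\begin{equation}
\label{amplitude}
|g(t)|\ge\frac t2\left(\frac{t^2b(t)}{2}\right)^k .
\end{equation}
\end{lemma}
{\bf Proof.} We denote a gate and its polynomial by the same letter. Join an input of weight 2 to two gates $A_0$ and $B_0$, so that $A_0=B_0=t/2$. Given $A_j$ and $B_j$, assign weight 2 to both. Join $A_j$ to the inputs of new circuits for $a$ and $b$, and join $B_j$ to the inputs of new circuits for $-b$ and $a$. Give the four outputs weight 1 and join them in pairs to new gates, so that
\[
A_{j+1}=\frac{t^2}{2}(aA_j-bB_j),\qquad B_{j+1}=\frac{t^2}{2}(bA_j+aB_j).
\]
This step multiplies $A_j+\ii B_j$ by $t^2(a+\ii b)/2$. On $[t',t'']$ the argument $\theta(t)\in(0,\pi)$ of $a+\ii b$ is continuous, and $g=B_k$ satisfies
\[
g(t)=\frac{t}{\sqrt2}\left(\frac{t^2|a+\ii b|}{2}\right)^k\sin\left(k\theta(t)+\frac\pi4\right).
\]
We have $\theta(t'')=\pi/2$, so $g(t'')\neq0$. Moreover, $|\theta(t')-\pi/2|\ge\pi/4$. Hence at least $k/4-1\ge k/8+1$ consecutive points of $\pi/2+\pi\Z$ lie strictly between the values of $k\theta+\pi/4$ at $t'$ and $t''$. By the intermediate value theorem they are attained, one after another, along an increasing sequence in $(t',t'')$. There the sine alternates between $1$ and $-1$. \qed

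We now pass to Web Graphs. From here on, $L\ge6$ is an integer and
\[
\lambda=1-1/L,\qquad t=c/L .
\]

\begin{proposition}
\label{pr:graph}
Let $f$ and $g$ have cost at most $s$, and define
\begin{equation}
\label{E}
E(c)=1-\lambda c-\tfrac12t^4f(t).
\end{equation}
There is a Web Graph without dangling pages, with at most $4s+4L\Delta$ pages and out-degrees at most $L\Delta$, whose Pure OUT component is a cycle of $\Delta$ pages, such that:
\begin{itemize}
\item[(i)] $p_1=\lambda$, and $1/\lambda_1$ is the smallest positive zero of $E$;
\item[(ii)] $u_T[I-cT]^{-1}\one=1/E(c)$ for $c\in[0,1]$, so that $\|\pi_T(c)\|_1=\alpha(1-c)/E(c)$;
\item[(iii)] two pages $i,j$ of ESCC satisfy $\pi_i(c)-\pi_j(c)=\frac12t^3g(t)\|\pi_T(c)\|_1$ for $c\in(0,1)$.
\end{itemize}
\end{proposition}
{\bf Proof.} Join a new input $o$ of weight 2 to the inputs of circuits for $f$ and $g$. Call their outputs $x_f$ and $x_g$ and give them weight 1. Then $\Phi_{x_f}=tf/2$ and $\Phi_{x_g}=tg/2$.

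The ESCC will consist of two pages $x^+,x^-$ of weight $d_x$ for each gate $x$, and of three pools $U^+,U^-,W$. Each pool has $L\Delta$ pages of weight 1. The only other pages form a directed cycle of length $\Delta$ and have no further links.

First we draw the {\it structural} links. A positive arc $x\to y$ gives the links $x^+\to y^+$ and $x^-\to y^-$. A negative arc gives $x^+\to y^-$ and $x^-\to y^+$. Every page of $U^+$ links to $o^+$, and every page of $U^-$ links to $o^-$. A page of weight $d$ has at most $d$ structural links.

Next we complete the links of each page of weight $d$ to a total of $Ld$. It gets $d$ links to the cycle, $2d$ links to $U^+$ and $d$ links to $U^-$. The remaining links, at least $(L-5)d\ge1$ of them, go to $W$. The targets are arbitrary, except that each pool is ordered cyclically and every pool page links to its successor. The pools are large enough to avoid loops and multiple links.

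Finally, we move the link from $x_f^+$ to the cycle so that it goes to $W$, and we move one of the $L-4\ge2$ links from $x_f^-$ to $W$ so that it goes to the cycle.

Every page outside the cycle links to all three pools, each pool is strongly connected, and every gate page can be reached from $o^+$ or $o^-$. So the pages outside the cycle do form ESCC, and the bounds on size and degrees are immediate. All row sums of $T$ equal $\lambda$, except those of $x_f^\pm$, which equal $\lambda\pm1/L$. In particular, $p_1=\lambda$ and $0<\lambda_1<1$.

Let $c\ge0$ and $\eps\in\{0,1\}$, and let $\psi$ be a row vector on ESCC with
\[
\psi=\eps\one^T+c\psi T .
\]
Write $\psi(U)$ for the sum of its entries over a set $U$, and put $z_x=\psi_{x^+}-\psi_{x^-}$. Every page of ESCC sends the share $2/L$ to $U^+$ and the share $1/L$ to $U^-$. The two pools have equal size, so $\psi(U^+)-\psi(U^-)=t\psi\one$. Gate pages receive only structural links. Hence $z_o=t^2\psi\one$, and the other $z_y$ obey the recursion in (\ref{gate}). Therefore
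\begin{equation}
\label{z}
z_x=t^2\Phi_x(t)\,\psi\one\quad\mbox{for every gate }x.
\end{equation}
The row sums of $T$ give $\psi\one=\eps n_T+\lambda c\,\psi\one+tz_{x_f}$. By (\ref{z}), this is
\begin{equation}
\label{balance}
E(c)\,\psi\one=\eps n_T.
\end{equation}
For $0\le c<1/\lambda_1$, take $\eps=1$ and the positive vector $\psi=\one^T[I-cT]^{-1}$. Then (\ref{balance}) gives $E(c)>0$ and (ii). Since $\pi_T(c)$ is a positive multiple of $\psi$ for $c<1$, (\ref{z}) gives (iii). For $c=1/\lambda_1$, take $\eps=0$ and the positive left eigenvector of $T$. Then (\ref{balance}) gives $E(1/\lambda_1)=0$, which completes (i). \qed

The function $E$ does not depend on $g$, and $\alpha$ cancels in (\ref{criteria}). Thus $f$ and $L$ determine all three fair damping factors, and we may choose $g$ after we know them.

To obtain graphs in ${\cal W}(n,D)$, for fixed $L$ and $D\ge2L$, we take
\begin{equation}
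\label{Delta}
\Delta=\min\{\lfloor D/L\rfloor,\lfloor\sqrt n\rfloor\}.
\end{equation}
Then $\Delta\ge2$ and $\log\Delta\ge\kappa\log D$. For $n\ge K$ we have $4L\Delta\le n/2$, so we can afford any $f$ and $g$ of cost at most $n/8$.

\section{Rank reversals near a fixed damping factor}
\label{sec:fixed}

For the upper bounds we express PageRank through integer polynomials. Take any graph in ${\cal W}(n,D)$. Let $P_0$ be $P$ with the dangling rows replaced by zeros, and set $d_j=1$ for dangling $j$. Since $\pi-c\pi P_0$ is a positive multiple of $\one^T$, the vector $\pi$ is proportional to $\one^T[I-cP_0]^{-1}$. Let $N_i(c)$ be $\prod_jd_j$ times the determinant of $I-cP_0$ with row $i$ replaced by $\one^T$. By Cramer's rule,
\begin{equation}
\label{N}
\pi_i(c)=\frac{N_i(c)}{\sum_jN_j(c)},\qquad c\in(0,1).
\end{equation}
Each $N_i$ has integer coefficients and degree less than $n$. A determinant is bounded in modulus by the product of the $L_1$-norms of its rows, so
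\begin{equation}
\label{height}
|N_i(c)|\le n2^{n-1}D^n\le\tfrac12D^{2n}\qquad\mbox{for complex $c$ with }|c|=1.
\end{equation}
By a {\it tie} of pages $i,j$ we mean a zero of $\pi_i-\pi_j$ in $(0,1)$, when this function is not identically zero. Clearly, $r$ reversals in an interval require $r$ ties in it.

\begin{proposition}
\label{pr:fixed}
Fix a rational $c_0\in(0,1]$, and assume (\ref{range}).
\begin{itemize}
\item[(i)] In every graph of ${\cal W}(n,D)$, any two pages have at most $Kn\ell$ ties with $0<|c-c_0|\le\delta$.
\item[(ii)] If $n\ell\ge K$, then in some graph of ${\cal W}(n,D)$ two pages of ESCC reverse at least $\kappa n\ell$ times in $(c_0-\delta,c_0)$. In this graph $\|\pi_T(c)\|_1=\alpha(1-c)/(1-5c/6)$.
\end{itemize}
\end{proposition}
{\bf Proof.} (i) The ties are zeros of $N_i-N_j$, so there are fewer than $n$ of them. By (\ref{height}) and Lemma~\ref{lm:roots}(i) in the Appendix, at most $Kn\log D/\log(1/\delta)$ of them satisfy $0<|c-c_0|\le\delta$.

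(ii) Take $L=6$, $\Delta$ as in (\ref{Delta}), $t''=c_0/6$ and $t'=(1-\delta)t''$. By Lemma~\ref{lm:fixed} there is a polynomial $a=\mu(t)(t-t'')$ of cost $O(1)$. Since $t'\ge t''/2$, we have $|a(t')|\ge\kappa\delta$. Put $b=(t/\Delta)^m$, which has cost $O(m)$. Then $b(t')\le|a(t')|$ for some positive integer
\[
m=O\left(1+\frac{\log(1/\delta)}{\log\Delta}\right)=O(1/\ell).
\]
Apply Lemma~\ref{lm:rot} with $k=\lfloor\kappa n\ell\rfloor$, where $\kappa$ is so small that $g$ has cost at most $n/8$. The assumption $n\ell\ge K$ ensures $k\ge16$. Now use Proposition~\ref{pr:graph} with this $g$ and with $f=0$. \qed

By (i), there are no ties at a positive distance less than $D^{-Kn}$ from $c_0$. By (ii), for large $n$ reversals can occur within $D^{-\kappa n}$ of $c_0$.

The case $c_0=1$ shows how far the singular perturbation limit of \cite[Proposition~1]{ALP} extends from the PageRank vector to the order of pages. In our example the mass of ESCC is at most $6(1-c)$, so it approaches its limit quickly and uniformly in $n$. Nevertheless, the order inside ESCC settles only when $1-c=D^{-\Theta(n)}$.

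\section{PageRank mass of ESCC}
\label{sec:mass}

Proposition~2 of \cite{ALP}, which reappears as Proposition~3 of \cite{ALP2}, has the hypotheses
\begin{equation}
\label{hyp}
p_1<\lambda_1,\qquad \frac1{1-p_1}<u_T[I-T]^{-1}\one .
\end{equation}
It asserts that they imply, respectively, the upper and the lower bound in
\begin{equation}
\label{claimed}
\frac{\alpha(1-c)}{1-cp_1}<\|\pi_T(c)\|_1<\frac{\alpha(1-c)}{1-c\lambda_1},\qquad c\in(0,1).
\end{equation}
The proof in \cite{ALP} assumes that two concave decreasing curves with common endpoints do not cross. What can be said in general is that the mass crosses each curve at most $n_T$ times. Indeed, by (\ref{mass}), the difference divided by $1-c$ is a rational function without poles in $[0,1]$ whose numerator has degree at most $n_T$. This trivial estimate has the right order, even under (\ref{hyp}).

\begin{proposition}
\label{pr:mass}
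Fix $L\ge6$ and a nonempty open interval $J\subset(0,1)$. For every $n\ge K$ there is a graph in ${\cal W}(n,2L)$ with two Pure OUT pages and $p_1=1-1/L$, which satisfies both conditions (\ref{hyp}) and has the following property. Along an increasing sequence of at least $\kappa n$ points of $J$, the mass of ESCC is alternately strictly above the upper bound and strictly below the lower bound in (\ref{claimed}).
\end{proposition}
{\bf Proof.} Let $\Delta=2$. Choose rationals $t'<t''$ with $[Lt',Lt'']\subset J$. As in the previous proof, there are $a$ and $b$ of cost $O(1)$ that satisfy the assumptions of Lemma~\ref{lm:rot} on $[t',t'']$. Let $g$, of cost $O(k)$, be the resulting polynomial. By Lemma~\ref{lm:fixed}, choose a monomial $\mu$ such that both $\mu(t)$ and $\mu(t)(1-c)(1-\lambda c)$, with $c=Lt$, have cost $O(1)$. Apply Proposition~\ref{pr:graph} with
\[
f=\frac{t^2}{2}\Big(\mu(t)(1-c)(1-\lambda c)g(t)+(t/2)^m\Big),
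\]
which has cost $O(k+m)$. Then
\[
E(c)=(1-\lambda c)(1-\chi(c))-\omega(c),\qquad
\chi=\tfrac14t^6\mu(t)(1-c)g(t),\qquad \omega=\tfrac14t^6(t/2)^m.
\]
For $0<c\le1/\lambda$ we have $t\le1$, so $|\mu|,|g|\le1$. Hence $|\chi|\le1/4$ and $0<\omega\le2^{-m}/4$ there.

Since $E(0)=1$ and $E(1/\lambda)=-\omega(1/\lambda)<0$, the smallest positive zero of $E$ is less than $1/\lambda$. Thus $\lambda_1>\lambda=p_1$. Since $\chi(1)=0$, we have $0<E(1)<1-\lambda$, which is the second condition in (\ref{hyp}). The equation $E(1/\lambda_1)=0$ also gives
\[
\lambda_1-\lambda=\lambda_1\frac{\omega(1/\lambda_1)}{1-\chi(1/\lambda_1)}\le2^{-m}.
\]

Now consider the points provided by Lemma~\ref{lm:rot}. There $(1-\lambda c)\chi$ alternates in sign. By (\ref{amplitude}), its modulus is at least $\beta^k$, where $\beta\in(0,1)$ depends only on $L$ and $J$. Let $m$ be the least integer with $2^{-m}<\beta^k$, so that $m=O(k)$. At a point with $\chi>0$,
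\[
E(c)<1-\lambda c-\beta^k<1-\lambda_1c,
\]
and the mass exceeds the upper bound. At a point with $\chi<0$,
\[
E(c)\ge1-\lambda c+\beta^k-2^{-m}>1-p_1c,
\]
and the mass is below the lower bound. The graph has $O(k)$ pages, so we may take $k=\lfloor\kappa n\rfloor$. \qed

The non-strict form of (\ref{claimed}) is correctly derived in \cite{ALP} under the stronger assumption that $u_TT^k\one/u_TT^{k-1}\one$ increases with $k$. This was observed for both datasets of that paper, so our example does not contradict its numerical findings.

\section{Why the fair damping factor is the worst case}
\label{sec:fair}

Proposition~\ref{pr:fixed}(i) rests on the fact that an integer polynomial cannot be very small at a simple rational point unless it vanishes there. The fair damping factor depends on the graph, and this argument does not apply to it. We show that only the weaker bound valid for all intervals remains true.

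\begin{proposition}
\label{pr:fair}
Assume (\ref{range}).
\begin{itemize}
\item[(i)] In every graph of ${\cal W}(n,D)$, any two pages have at most $1+Kn\sqrt\ell$ ties in any interval of length $\delta$. Here $K$ is an absolute constant.
\item[(ii)] Fix $L\ge6$ and one of the criteria (A), (B), (C). If $D\ge2L$ and $n\sqrt\ell\ge K$, then there is a graph in ${\cal W}(n,D)$ with
\[
p_1=\lambda_1=1-\frac1L,\qquad \frac12<c^*<\frac12+\frac1L,
\]
in which two pages of ESCC reverse at least $\kappa n\sqrt\ell$ times in $(c^*-\delta,c^*)$ and are not tied at $c^*$.
\end{itemize}
\end{proposition}
{\bf Proof.} (i) If there are $r$ ties, then $r<n$. Also $r(r-1)\log(1/\delta)\le Kn^2\log D$, by (\ref{height}) and Lemma~\ref{lm:roots}(ii).

(ii) Take $\Delta$ as in (\ref{Delta}), and let $m$ be a large integer. All lower bounds imposed on $m$ before the last paragraph depend only on $L$, and not on $\Delta$.

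First we choose $f$, and with it $c^*$. By Lemma~\ref{lm:fixed}, some $\mu(t)(1-\lambda c)$ has cost $O(1)$. Put
\[
w=(t/\Delta)^m,\qquad f=\mu(t)(1-\lambda c)w,\qquad \omega=\tfrac12t^4\mu(t)w .
\]
Then $f$ has cost $O(m)$ and $E=(1-\lambda c)(1-\omega)$. For large $m$ we have $\omega<1$ for all $c\in[0,1/\lambda]$. So, whatever $g$ is, the graph of Proposition~\ref{pr:graph} has $p_1=\lambda_1=\lambda$. Criteria (A) and (B) become $1-c=\lambda E(c)$, and (C) becomes $E(c)=c$. With $t_0=1/(2L-1)$ we have $(1+\lambda)c=t/t_0$, and hence
\begin{align*}
L\big(1-c-\lambda E(c)\big)&=1-t/t_0+(L-1)(1-\lambda c)\omega,\\
E(c)-c&=1-t/t_0-(1-\lambda c)\omega .
\end{align*}
Thus, in each case, $t^*=c^*/L\in(0,1/L)$ is a zero of
\[
h(t)=t-t_0+\varphi(t)w(t),
\]
where $\varphi\in\Q[t]$ does not depend on $m$ or $\Delta$, and $\varphi(t_0)\ne0$.

Next we locate $t^*$. For large $m$ we have $h'\ge1/2$ on $[0,1/L]$, and
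\[
|t^*-t_0|=|\varphi(t^*)|\,(t^*/\Delta)^m\le\Delta^{-m}.
\]
In particular, $t^*\to t_0$ as $m\to\infty$, uniformly in $\Delta$. Since $Lt_0=1/2+1/(4L-2)$, this gives the stated range for $c^*$. It also shows that $t^*$ and $|\varphi(t^*)|$ stay away from zero, so $|t^*-t_0|\ge\Delta^{-Km}$. Put
\[
\tau=\Delta^{-m^2},\qquad t'=t^*-\tau,\qquad t''=t^*.
\]
For large $m$, the interval $[t',t'']$ lies in $[t_0/2,1/L]$ and does not contain $t_0$.

Now we choose $g$. By Lemma~\ref{lm:fixed}, there is a monomial $\mu_1$ such that $\mu_1(t)(t-t_0)$ and $\mu_1\varphi$ have cost $O(1)$. By (R1)--(R3), the polynomials
\[
a=\tfrac12t^2\mu_1(t)h(t),\qquad b=\big(\mu_1(t)(t-t_0)\big)^{2m}
\]
have cost $O(m)$. We have $a(t'')=0$ and $b>0$ on $[t',t'']$. Furthermore, $h'\ge1/2$ and $|t'-t_0|\le2\Delta^{-m}$ yield
\[
|a(t')|\ge\kappa\tau,\qquad b(t')\le(K\Delta^{-m})^{2m}=K^{2m}\tau^2 .
\]
Since $\tau\le2^{-m^2}$, it follows that $|a(t')|\ge b(t')$ for large $m$. Lemma~\ref{lm:rot} gives a polynomial $g$ of cost $O(km)$. By Proposition~\ref{pr:graph}(iii), two pages reverse at least $k/8$ times in $(c^*-L\tau,c^*)$ and are not tied at $c^*$.

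It remains to fix the parameters. Let $m$ be the least integer that is large enough for all of the above and satisfies $m^2\ge\log(L/\delta)/\log\Delta$. Then $L\tau\le\delta$ and $m=O(1/\sqrt\ell)$. Take $k=\lfloor\kappa n\sqrt\ell\rfloor$ with $\kappa$ small enough. If $n\sqrt\ell\ge K$, then $k\ge16$ and both $f$ and $g$ have cost at most $n/8$. So the graph belongs to ${\cal W}(n,D)$. \qed

The gain over Proposition~\ref{pr:fixed} comes from the polynomial $b$. There, each factor $t/\Delta$ shortened the interval by a factor of order $\Delta$. Here $t^*$ is exponentially close to $t_0$, so each factor $t-t_0$ is of size at most $2\Delta^{-m}$, although it still costs only $O(1)$ pages.

As a consequence, we find how accurately $c^*$ has to be known.

\begin{proposition}
\label{pr:digits}
Let $12\le D\le n$, and let $c^*$ be defined by criterion (B) or (C).
\begin{itemize}
\item[(i)] In every graph of ${\cal W}(n,D)$ for which $c^*$ is defined, $\pi_i(c^*)>\pi_j(c^*)$ implies $\pi_i(c)>\pi_j(c)$ for all $c\in(0,1)$ with $|c-c^*|\le D^{-Kn^2}$.
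\item[(ii)] For $n\ge K$, this is false with $D^{-\kappa n^2}$ in place of $D^{-Kn^2}$.
\end{itemize}
\end{proposition}
{\bf Proof.} (i) We may assume that the graph has exactly $n$ pages, since the estimates below only improve for fewer. The numbers $\alpha$ and $\alpha p_1=\one^TT\one/n$ are rationals in $[0,1]$ whose denominators divide $n^2\prod_jd_j$. Substitute (\ref{N}) into (B) or (C) and clear denominators. We find that $c^*$ is a zero of an integer polynomial $F$ of degree at most $n$, with $|F|\le D^{Kn}$ on the unit circle. This polynomial is nonzero, because the criterion has only one solution. If the order of $i$ and $j$ is not preserved at $c$, then $(N_i-N_j)F$ has two distinct zeros in the closed interval between $c$ and $c^*$. By Lemma~\ref{lm:roots}(ii), the length of this interval exceeds $D^{-Kn^2}$.

(ii) Apply Proposition~\ref{pr:fair}(ii) with $L=6$ and $\delta=D^{-n^2/K^2}$, where $K$ is the constant of that statement. Then $n\sqrt\ell=K$. The two pages are not tied at $c^*$ and take both orders in $(c^*-\delta,c^*)$. \qed

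\section{Conclusions}
\label{sec:conclusions}

The criteria of \cite{ALP} balance the PageRank mass between ESCC and the dead ends. We have found, up to constant factors, how much they can guarantee about the order of two pages. With bounded out-degrees, the order never changes at a positive distance less than $2^{-Kn}$ from $1/2$. Within the same distance of the fair damping factor, two pages can reverse $\Theta(\sqrt n)$ times, and reversals persist down to distance $2^{-\Theta(n^2)}$. For any fixed tolerance, this happens in graphs where $p_1$ and $\lambda_1$ are within that tolerance of one and $c^*$ is within it of $1/2$; the degree bound and the constants then depend on the tolerance.

These are worst-case statements about the exact order. The differences of PageRank in our examples, and the violations of (\ref{claimed}), are extremely small, and we make no claim that they occur in crawled data. We have not determined the best constants, or whether the pair of pages can always be placed at the top of the list. For criterion (A), the proof of Proposition~\ref{pr:digits}(ii) applies unchanged, but that of part (i) does not, because $\lambda_1$ may be irrational. It would be interesting to know whether this criterion can require even more digits.

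\section*{Appendix: A Root Counting Lemma}

The following estimates are classical in substance. Part (i) is Liouville's argument, and part (ii) is the discriminant argument of \cite{Mahler}.

\begin{lemma}
\label{lm:roots}
Let $N\in\Z[c]$ be nonzero, of degree at most $\nu$, with $|N|\le H$ on the unit circle. Let $0<\delta<1$.
\begin{itemize}
\item[(i)] If $p/q\in[0,1]$ is in lowest terms and $N$ has $r$ zeros with $0<|z-p/q|\le\delta$, then
\[
r\log(1/\delta)\le\nu\log(2q)+\log H.
\]
\item[(ii)] If $N$ has $r$ distinct zeros in an interval of length $\delta$, then
\[
r(r-1)\log(1/\delta)\le\nu^2\log2+2\nu\log H .
\]
\end{itemize}
\end{lemma}
{\bf Proof.} The Mahler measure of $a\prod_i(c-z_i)$ is $M=|a|\prod_i\max\{1,|z_i|\}$. It is multiplicative, and it is at least 1 for nonzero integer polynomials. By Jensen's formula $M(N)\le H$. Hence every divisor of $N$ in $\Z[c]$ has measure at most $H$.

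(i) Divide $N$ by the highest possible power of $qc-p$. By Gauss's lemma the quotient $\tilde N$ has integer coefficients, so $|\tilde N(p/q)|\ge q^{-\nu}$. Every zero satisfies $|p/q-z_i|\le2\max\{1,|z_i|\}$, and $r$ of these distances are at most $\delta$. Thus $q^{-\nu}\le2^\nu H\delta^r$.

(ii) We may assume $r\ge2$. Let $\tilde N=a\prod_{i=1}^e(c-z_i)$ be the product of the distinct nonconstant irreducible factors of $N$ in $\Z[c]$. Its discriminant is a nonzero integer. We always have $|z_i-z_j|\le2\max\{1,|z_i|\}\max\{1,|z_j|\}$, and $|z_i-z_j|\le\delta$ for $r(r-1)$ ordered pairs. Therefore
\[
1\le|a|^{2e-2}\prod_{i\ne j}|z_i-z_j|\le2^{e(e-1)}M(\tilde N)^{2e-2}\delta^{r(r-1)}\le2^{\nu^2}H^{2\nu}\delta^{r(r-1)}.
\]
\qed

\end{document}
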